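# Moderate deviations and the error probabilities of Gaussian process credible bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider i.i.d. observations with a density on $[0,1]^d$. Give the log-density a centred Gaussian prior whose Cameron–Martin space is the Sobolev space $H^s$, $s>3d/2$, and suppose that the true log-density lies in $H^s$. We ask when a credible bound for a bounded linear functional, with posterior error probability $\alpha_n$, has frequentist error probability $(1+o(1))\alpha_n$. We prove that this holds at all moderate deviation levels $\alpha_n=e^{-o(n)}$ if and only if the functional is given by a function in $H^s$. For rougher functionals with an exact order of smoothness we find the level at which it stops holding. For quantiles on $[0,1]$, it holds at a moderate deviation level exactly when $\log(1/\alpha_n)=o(n^{1/(2s)})$, and at the other such levels the bounds are asymptotically conservative.

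**Key words:** moderate deviations, Bayes posteriors, Gaussian process priors, credible bounds, relative error, Cameron–Martin space

## 1 Introduction

The usual frequentist justification of a credible interval is a Bernstein–von Mises theorem. For functionals of an infinite-dimensional parameter, such theorems are due to Castillo [3], Rivoirard and Rousseau [16], Castillo and Nickl [4] and Castillo and Rousseau [5], among others. Spokoiny and Panov [19] and Rosa [17] give quantitative versions. The errors in these results are additive, so they say nothing about an error probability that is smaller than the approximation error.

Small probabilities are the subject of large and moderate deviation theory. Eichelsbacher and Ganesh [7] showed that the posterior and the empirical measure obey the same moderate deviation principle. They treat finite sample spaces and, on general spaces, priors such as the Dirichlet process whose updating commutes with finite partitions. They also point out that the large deviation rate functions differ. If $\mu$ is the true law and $H$ is relative entropy, the rate is $H(\cdot|\mu)$ for the empirical measure and, by Ganesh and O'Connell [10], $H(\mu|\cdot)$ for the posterior.

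This interchange of arguments suggests a much closer agreement. Under $\mu$, data that resemble another law $\nu$ occur at exponential rate $H(\nu|\mu)$. Given such data, the posterior rate at $\mu$ is again $H(\nu|\mu)$. One may therefore hope that posterior and frequentist error probabilities agree up to a factor $1+o(1)$ on the whole moderate deviation scale. In this paper we decide when this is so for Gaussian process priors on densities.

Let $\Omega=[0,1]^d$. For $w\in C(\Omega)$ let $\nu_w$ be the probability measure with density proportional to $e^w$, and write $\nu f=\int f\,d\nu$. We make two standing assumptions.

* The prior $\pi$ of $w$ is a centred Gaussian measure on $C(\Omega)$ with Cameron–Martin space $H^s=H^s(\Omega)$, where $s>3d/2$.
* The observations $X_1,X_2,\dots$ are i.i.d. with law $\mu=\nu_{w_0}$, where $w_0\in H^s$.

Examples of such priors are Matérn processes of smoothness greater than $d$ and, for $d=1$, once or repeatedly integrated Brownian motion released at zero [21, 22]. Let $L_n$ be the empirical measure and $\pi^n$ the posterior. Fix a bounded measurable $\psi$, normalised so that $\mu\psi=0$ and $\mu\psi^2=1$, and put

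$$U_n=\pi^n(w:\nu_w\psi\le 0).\tag{1}$$

The posterior $\alpha$-quantile of $\nu_w\psi$ is a lower credible bound, and it exceeds the true value precisely when $U_n<\alpha$. Upper bounds correspond to $-\psi$. Quantiles and conditional means of $\nu_w$ are also covered, because their sublevel sets are half-spaces. We call the bound *calibrated at the levels* $\alpha_n\in(0,1/2]$ if

$$\mathbb P(U_n\le\alpha_n)/\alpha_n\to1 .\tag{2}$$

We prove that (2) holds for every sequence with $\log(1/\alpha_n)=o(n)$ if and only if $\psi\in H^s$. This follows from the formula

$$\mathbb P(U_n\le\alpha_n)=(1+o(1))\,\alpha_n^{\,1+(1+o(1))\kappa_n^2/n},\tag{3}$$

where $\kappa_n$ is the Cameron–Martin norm of a ridge approximation of $\psi$. Theorem 2 establishes (3) for $\log(1/\alpha_n)=o(n)$ under a regularity condition on that approximation. The range of levels is reduced when $\psi$ has fewer than $d/2$ derivatives. For quantiles on $[0,1]$ the formula holds in the full range, with $\kappa_n^2/n\asymp n^{-1/(2s)}$. We make no claim for $s\le 3d/2$ or $w_0\notin H^s$.

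We know of no earlier result on relative coverage errors at such levels for a non-conjugate nonparametric posterior. In finite dimension, Dudley and Haughton [6] approximate posterior probabilities of half-spaces with small relative error. In the Gaussian sequence model the posterior is normal, and the analogue of (3) can be computed from the formulas of Knapik *et al.* [11]. For a particular Dirichlet posterior and the mean of nonnegative data, the inequality $\mathbb P(U_n\le\alpha)\le\alpha$ was conjectured by Gaffke and recently proved by Vlassis and Thomas; see [14]. Relative errors matter in simultaneous inference. There, with no smoothness assumption on the density, normal and bootstrap calibration of Student's statistic are known to be accurate for $\log(1/\alpha_n)=o(n^{1/3})$ and $o(n^{1/2})$, respectively [8, 13].

Shifting a Gaussian prior by an approximation of the influence function is the method of [3, 5]. The perturbation $(1+\lambda\psi)\mu$ comes from empirical likelihood [15], and the sampling probability is evaluated by tilting, as in Bahadur and Rao [1]. Our main step is to use a single tilt for both the prior and the data, chosen as the exact solution of a penalised likelihood problem. The two large deviation exponents then cancel identically, and only a difference of squared Cameron–Martin norms remains.

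## 2 The local case

Since $\nu_w$ ignores additive constants, we regard $\pi$ as a measure on $C(\Omega)/\mathbb R$. Its Cameron–Martin norm and inner product are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Thus $\|\cdot\|$ is a seminorm on $H^s$ that vanishes on constants. It is equivalent to the $H^s$-norm on functions that have a zero. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to Lebesgue measure. Set

$$\theta=\frac d{2s}<\frac13,\qquad D=n^\theta,\qquad \varepsilon=\varepsilon_n=\sqrt{D/n},\qquad |f|_n^2=n\|f\|_2^2+\|f\|^2 .$$

Note that $D\varepsilon=n^{(3\theta-1)/2}\to0$. Positive constants $c,C$ do not depend on $n$ or the data, and $n$ is always large.

We use four standard facts. The interpolation inequality $\|f\|_\infty\le C\|f\|_2^{1-\theta}\|f\|_{H^s}^\theta$ gives

$$\|f\|_\infty\le C\varepsilon|f|_n .\tag{4}$$

Moser's inequality ([20, Chapter 13], transferred to $\Omega$ by extension) states that, for some $k=k(s,d)$,

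$$\|\chi\circ f\|_{H^s}\le C\|\chi\|_{C^k[-1,1]}\|f\|_{H^s}\quad\text{if }\chi(0)=0,\ \|f\|_\infty\le1.\tag{5}$$

The unit ball of $H^s$ has metric entropy of order $r^{-d/s}$ at scale $r$ in the uniform norm. By Li and Linde [12], the small ball exponent at radius $r$ is therefore $O(r^{-2d/(2s-d)})$, and so

$$\pi\Big(\inf_{c\in\mathbb R}\|w-c\|_\infty\le\varepsilon\Big)\ge e^{-CD}.\tag{6}$$

Finally, the Cameron–Martin formula reads

$$\int F(w)\,\pi(dw)=\int F(w-f)\,e^{\langle f,w\rangle-\|f\|^2/2}\,\pi(dw).\tag{7}$$

Here $\langle f,w\rangle$ is the Wiener integral, whose law under $\pi$ is $N(0,\|f\|^2)$. If $\langle f,\cdot\rangle$ is the restriction of a bounded linear functional on $C(\Omega)$, the Wiener integral equals that functional.

In this section the observations have law $P=\nu_v$. The function $v\in H^s$ may depend on $n$, but the density of $P$ is bounded away from zero and infinity uniformly in $n$. Put

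$$K(w)=H(P|\nu_w),\qquad R=D+\|v\|^2,$$

and let $\mathbb Q$ be the joint law of the sample and of a draw $w$ from $\pi^n$. If $\Delta=\log(d\nu_w/dP)$, then $e^\Delta-1-\Delta$ is nonnegative with $P$-integral $K(w)$. Hence

$$|\nu_wa-P[a(w-v)]|\le\|a\|_\infty K(w)\quad\text{whenever }Pa=0.\tag{8}$$

**Lemma 1** *(i) $\mathbb Q(dx,dw)\le e^{CR}\,\nu_w^{\otimes n}(dx)\,\pi(dw)$.*

*(ii) If $r\ge0$ and $R+r\le c\varepsilon^{-2}$, then $\mathbb Q(nK>C(R+r))\le2e^{-r}$.*

Let $h$ be a function, possibly depending on $n$, with $\|h\|_\infty\le C$ and $Ph=0$. Let $f$ minimise $nP(h-f)^2+\|f\|^2$ over $H^s$. Then

$$\langle f,\cdot\rangle=nP[(h-f)\,\cdot\,],\qquad Pf=0,\qquad\|f\|_\infty\le C\sqrt D,\tag{9}$$

where the last bound follows from (4) and $|f|_n\le C\sqrt n$. Define

$$W(w)=\sqrt n\,\nu_wh,\qquad z=\sqrt n\,L_nf-\frac{\langle f,v\rangle}{\sqrt n},\qquad \tau=P[hf]=Pf^2+\frac{\|f\|^2}n .$$

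**Theorem 1** *Suppose that $\|v\|^2\le D$, $Ph^2\to1$ and $P(h-f)^2+\|f\|^2/n\to0$, so that $\tau\to1$. Let $\eta=\min\{\theta,(1-3\theta)/10\}$. Outside an event of probability at most $e^{-D}$,*

$$\pi^n(W-z\in B)=(1+o(1))\,N(0,\tau)(B)+O(e^{-n^\eta}),\tag{10}$$

*uniformly in the data and in the Borel set $B\subset\mathbb R$.*

**Proof:** By Lemma 1(ii) and Markov's inequality, there is $C_1$ such that $\pi^n(nK>C_1D)\le e^{-D}$ outside an event of probability at most $e^{-D}$. Fix such data.

We disintegrate $\pi^n$ along the lines $w_y=w+yf/\sqrt n$, $y\in\mathbb R$. The conditional density of $y$ is proportional to $e^{-V(y)}$, where

$$V'(y)=\Sigma(w_y),\qquad \Sigma(w):=\sqrt n\,(\nu_w-L_n)f+\frac{\langle f,w\rangle}{\sqrt n}.$$

Moreover,

$$V''(y)=\operatorname{Var}_{\nu_{w_y}}f+\frac{\|f\|^2}n,\qquad \frac d{dy}W(w_y)=\operatorname{Cov}_{\nu_{w_y}}(h,f).$$

In particular $V$ is convex.

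Suppose that $nK(w)\le C_1D$. By (8), (9) and $D\varepsilon\le n^{-5\eta}$,

$$|W(w)-z-\Sigma(w)|=\sqrt n\,\big|\nu_w(h-f)-P[(h-f)(w-v)]\big|\le Cn^{-5\eta}.\tag{11}$$

For $|y|\le4n^\eta$, Pinsker's inequality and (9) bound the total variation distance between $\nu_{w_y}$ and $P$ by $Cn^\eta\varepsilon$. Since $\|f\|_\infty^2\le CD$, it follows that

$$V''(y)=\tau+O(n^{-4\eta}),\qquad\frac d{dy}W(w_y)=\tau+O(n^{-4\eta}),\qquad |y|\le4n^\eta.\tag{12}$$

If in addition $\Sigma(w)>n^\eta$, then $V'\ge n^\eta/2$ on $[-n^\eta/4,\infty)$. A translation by $n^\eta/4$ shows that the half-line $y\ge0$ has conditional mass at most $e^{-n^{2\eta}/8}$. The same bound therefore holds for the set of all such points on any one line. The case $\Sigma(w)<-n^\eta$ is symmetric. Thus, apart from posterior mass $O(e^{-n^\eta})$, we need only consider lines through a point $w$ with $nK(w)\le C_1D$ and $|\Sigma(w)|\le n^\eta$.

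On such a line, $V'$ has a zero $y_0$ with $|y_0|\le2n^\eta$. For $|y-y_0|\le n^\eta$, (11) and (12) give

$$V(y)-V(y_0)=\tfrac12\tau(y-y_0)^2+O(n^{-2\eta}),\qquad W(w_y)-z=\tau(y-y_0)+O(n^{-3\eta}).$$

By convexity, the rest of the line has conditional mass $O(e^{-cn^{2\eta}})$. Changing variables from $y$ to $W-z$, with the Jacobian in (12), proves (10) conditionally on the line. Integration over the lines completes the proof. ∎

**Proof of Lemma 1:** The likelihood ratio of $\nu_w^{\otimes n}$ to $P^{\otimes n}$ is $\exp\{n(L_n-P)(w-v)-nK(w)\}$. Let $\mathcal Z$ be its integral under $\pi$. By (7),

$$\mathcal Z=e^{-\|v\|^2/2}\int\exp\{n(L_n-P)w-\langle v,w\rangle-nK(v+w)\}\,\pi(dw).$$

Restrict the integral to the ball in (6), where $K(v+w)\le\varepsilon^2/2$ by Hoeffding's lemma. The ball is symmetric and the other two terms in the exponent are odd. Hence $\mathcal Z\ge e^{-CR}$ for all data, which proves (i).

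For (ii), let $\Psi(w)=n(L_n-P)(w-v)-nK(w)/2$, so that

$$\int e^{nK/2}d\pi^n=\mathcal Z^{-1}\int e^\Psi d\pi .$$

The function $\Psi$ is concave. If $\hat w$ maximises $\Psi-\frac12\|\cdot\|^2$ over $H^s$, then $\Psi(w)\le\Psi(\hat w)+\langle\hat w,w-\hat w\rangle$ for all $w$. Integrating this bound gives

$$\log\int e^\Psi d\pi\le\Psi(\hat w)-\tfrac12\|\hat w\|^2\le\sup_{u\in H^s,\ Pu=0}G(u),$$

where

$$G(u)=n(L_n-P)u-\langle v,u\rangle-\tfrac n2\log Pe^u-\tfrac12\|u\|^2 .$$

Put $N=\sup\{n(L_n-P)u:|u|_n\le1\}$. If $Pu=0$ and $|u|_n\le1/\varepsilon$, then $u$ is bounded by (4), so

$$G(u)\le(N+\|v\|)|u|_n-c|u|_n^2 .$$

When $N+\|v\|<c/\varepsilon$, this is negative on the sphere $|u|_n=1/\varepsilon$. Since $G$ is concave and $G(0)=0$, it is also negative outside the sphere. In that case

$$\int e^{nK/2}d\pi^n\le e^{C(N^2+R)}.$$

Now $N$ is the Hilbert space norm of a sum of $n$ independent centred vectors of length at most $C\varepsilon$. Hence $\mathbb EN^2\le CD$. Also $nPu^2\le C$ for $|u|_n\le1$. Talagrand's inequality [2] gives

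$$N\le2\mathbb EN+C\sqrt r+C\varepsilon r$$

with probability at least $1-e^{-r}$. For $r\le\varepsilon^{-2}$ this implies $N^2\le C(D+r)$. Markov's inequality under $\pi^n$ now yields (ii). ∎

## 3 The general case

We return to observations with law $\mu$. Let $\psi_n$ attain the minimum

$$\delta_n=\min_{f\in H^s}\Big\{\mu(\psi-f)^2+\frac{\|f\|^2}n\Big\},$$

and put $\kappa_n=\|\psi_n\|$. Then $\mu\psi_n=0$ and

$$\langle\psi_n,f\rangle=n\mu[(\psi-\psi_n)f]\qquad\text{for all }f\in H^s.\tag{13}$$

Since $H^s$ is dense in $L^2$, we have $\delta_n\to0$ and $\kappa_n>0$. For levels $\alpha_n\in(0,1/2]$ write

$$\ell_n=\log(1/\alpha_n),\qquad t_n=\ell_n\kappa_n^2/n .$$

**Theorem 2** *Let $s>3d/2$ and $w_0\in H^s$, and let $\psi$ be bounded with $\mu\psi=0$ and $\mu\psi^2=1$. Suppose that*

$$n^\theta\|\psi-\psi_n\|_\infty=o(\kappa_n),\tag{14}$$

$$\ell_n=o(n),\qquad\ell_n\delta_n=o(n^{1-\theta}).\tag{15}$$

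*Then*

$$\log\frac{\mathbb P(U_n\le\alpha_n)}{\alpha_n}=-t_n+o(1+t_n).\tag{16}$$

*If (14) and (15) hold along a subsequence, then so does (16).*

Applying the theorem also to $(1-1/n)\alpha_n$ shows that $U_n\le\alpha_n$ may be replaced by $U_n<\alpha_n$. The following corollaries keep the assumptions in the first sentence of Theorem 2, but do not assume (14).

**Corollary 1** *The credible bound is calibrated at every sequence of levels with $\ell_n=o(n)$ if and only if $\psi$ agrees almost everywhere with an element of $H^s$.*

**Corollary 2** *Suppose that $\delta_n\asymp n^{-\beta/s}$ with $0<\beta<s$. Let $\ell_n=o(n)$ if $\beta\ge d/2$, and $\ell_n=o(n^{1-(d-2\beta)/(2s)})$ otherwise. Then (16) holds with $t_n\asymp\ell_nn^{-\beta/s}$. In particular, $\limsup\mathbb P(U_n\le\alpha_n)/\alpha_n\le1$, and the bound is calibrated at these levels if and only if $\ell_n=o(n^{\beta/s})$. For $d=1$, this applies with $\beta=1/2$ to every quantile of order in $(0,1)$ and to the distribution function at every interior point.*

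The proof uses three lemmas, which are proved at the end of the section.

**Lemma 2** *(i) If $\psi\in H^s$, then $c\le\kappa_n\le C$ and $\delta_n=O(1/n)$. Otherwise $\kappa_n\to\infty$ and $\langle\psi_n,w_0\rangle=o(\kappa_n)$.*

*(ii) $\|\psi_n\|_\infty\le C(1+\varepsilon\kappa_n)$.*

*(iii) Condition (14) holds along any sequence of integers $n$ for which either $\kappa_n\ge cn^{1/3}$, or $\kappa_m\le C(m/n)^{1/3}\kappa_n$ for all $m\ge n$.*

From now on we drop the index from $U,\alpha,\ell,t,\kappa$, and set $\lambda_0=\sqrt{2\ell/n}$. Under (15),

$$\lambda_0\to0,\qquad \lambda_0\kappa=\sqrt{2t},\qquad t\le\ell\delta_n,\qquad t=o(\ell),\qquad t=o(\varepsilon^{-2}).$$

The tilt is defined by a penalised likelihood problem, written in the unnormalised form of Silverman [18]:

$$F(\lambda)=\sup_{f\in H^s}\Big\{n\mu\big[1+(1+\lambda\psi)f-e^f\big]-\tfrac12\|f\|^2\Big\}.\tag{17}$$

**Lemma 3** *Assume (14) and (15). For $0\le\lambda\le4\lambda_0$ the supremum (17) is attained at a unique $g=g_\lambda$. The measure $P_\lambda=e^g\mu$ is a probability measure. The function $a=e^{-g}(1+\lambda\psi)-1$ satisfies $P_\lambda a=0$ and*

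$$\langle g,f\rangle=nP_\lambda[af]\qquad\text{for all }f\in H^s.\tag{18}$$

*Uniformly in $\lambda,\lambda'\in[0,4\lambda_0]$,*

$$\|g\|_\infty=o(1),\qquad\|g-\lambda\psi\|_2=o(\lambda),\qquad\|g-\lambda\psi_n\|=o(\lambda\kappa),\tag{19}$$

$$\|a\|_\infty=o(1),\qquad D\|a\|_\infty=o(\sqrt t),\qquad n\|a\|_2^2=o(\varepsilon^{-2}),\tag{20}$$

$$|g_\lambda-g_{\lambda'}|_n\le C\sqrt n\,|\lambda-\lambda'|.\tag{21}$$

We apply Section 2 with $P=P_\lambda$, $v=w_0+g$ and $h=e^{-g}\psi$. Write $\mathbb P_\lambda,\mathbb E_\lambda,\mathbb Q_\lambda$ and $W_\lambda$ for the corresponding objects, and define

$$\rho_\lambda(w)=nP_\lambda[a(w-v)]-n\log(1+\nu_wa),\qquad Y_\lambda=\int e^{|\rho_\lambda|}\,d\pi^n .$$

**Lemma 4** *Assume (14) and (15). Then $|\rho_\lambda|\le2\|a\|_\infty nK$. For each fixed $k\ge1$, uniformly in $\lambda\in[0,4\lambda_0]$,*

$$\mathbb E_\lambda Y_\lambda^k\le\int e^{k|\rho_\lambda|}\,d\mathbb Q_\lambda\le e^{o(1+t)}.$$

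**Proof of Theorem 2:** By passing to subsequences we may treat separately the ranges of $\ell$ and $t$ considered below. Lemma 2(i) gives

$$\lambda_0\langle\psi_n,w_0\rangle=o(1+t).\tag{22}$$

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function.

*Step 1: the range $\ell\le\log^{10}n$.* Apply Theorem 1 with $P=\mu$, $h=\psi$ and $f=\psi_n$. Outside an event of probability at most $e^{-D}=o(\alpha e^{-2t})$,

$$U=(1+o(1))\bar\Phi(z/\sqrt\tau)+o(\alpha).$$

It therefore suffices to evaluate $\mathbb P(z\ge q\sqrt\tau)$ when $\bar\Phi(q)\sim\alpha$.

We use Cramér's theorem in the form given by Feller [9]. If a sum of independent centred variables, each bounded by $\varepsilon'$, has variance one, then its tail at $y$ is $(1+o(1))\bar\Phi(y)$, provided that $\varepsilon'(1+|y|)^3\to0$. Here $\varepsilon'\le C\varepsilon$ by (9). Since $\mu\psi_n^2=\tau-\kappa^2/n$, we obtain $\mathbb P(z\ge q\sqrt\tau)\sim\bar\Phi(y)$, where

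$$y=q+(1+o(1))\frac{q\kappa^2}{2n}+O\Big(\frac{|\langle\psi_n,w_0\rangle|}{\sqrt n}\Big).$$

If $\ell$ is bounded, then $y-q\to0$ and $t\to0$. If $\ell\to\infty$, then $y\sim q\sim\sqrt{2\ell}$ and

$$\log\big(\bar\Phi(y)/\bar\Phi(q)\big)=-(1+o(1))\,q(y-q).$$

In both cases (16) follows, using (22). In the remaining steps $\ell>\log^{10}n$.

*Step 2: the change of measure.* For $0\le\lambda\le4\lambda_0$ put

$$x=\lambda\sqrt n,\qquad S_\lambda=nL_ng_\lambda,\qquad m_\lambda=\mathbb E_\lambda S_\lambda,\qquad J_\lambda=\tfrac12\|w_0+g_\lambda\|^2-\tfrac12\|w_0\|^2 .$$

Then $d\mathbb P=e^{-S_\lambda}d\mathbb P_\lambda$ on the first $n$ observations. Taylor expansion, (19) and (22) give, uniformly in $\lambda>0$,

$$m_\lambda\sim\frac{x^2}2,\qquad\operatorname{Var}_\lambda S_\lambda\sim x^2,\qquad n\log\mu e^{g/2}\sim-\frac{x^2}8,\qquad J_\lambda=\frac{\lambda^2}{\lambda_0^2}\,t+o(1+t).\tag{23}$$

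Also $J_\lambda\ge-C$, and $m_\lambda$ is continuous in $\lambda$ by (21).

The likelihood at $w-g$ equals the likelihood at $w$ multiplied by $e^{-S_\lambda}(\nu_we^{-g})^{-n}$. We have $e^{-g}=1+a-\lambda h$, and by (18),

$$\langle g,w\rangle-\tfrac12\|g\|^2=nP_\lambda[a(w-v)]+J_\lambda .$$

Finally, $\nu_{w-g}\psi$ has the sign of $W_\lambda(w)$. Thus (7) yields the exact identities

$$U=e^{J_\lambda-S_\lambda}\int_{W_\lambda\le0}e^{\omega xW_\lambda+\rho_\lambda}d\pi^n,\qquad1-U=e^{J_\lambda-S_\lambda}\int_{W_\lambda>0}e^{\omega xW_\lambda+\rho_\lambda}d\pi^n.\tag{24}$$

Here $\omega=\omega(w)$ is defined by

$$\omega xW_\lambda=-n\log\Big(1-\frac{\lambda\,\nu_wh}{1+\nu_wa}\Big),$$

with $\omega=1$ when both sides vanish. By (20), $\omega=1+o(1)$ uniformly.

*Step 3: localisation.* Let $b=b_n$ satisfy $t+\log n=o(b)$ and $b=o(\ell)$. Put $r=\sqrt{b\ell}$ and

$$\Lambda=\{\lambda\in[0,4\lambda_0]:|m_\lambda-\ell|\le2r\}.$$

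We claim that, uniformly over events $B$,

$$\mathbb P(\{U\le\alpha\}\cap B)\le\alpha e^{-cb}+8n^6\alpha\,e^{-t+o(1+t)}\sup_{\lambda\in\Lambda}\mathbb P_\lambda(B)^{1/2}.\tag{25}$$

Divide $[0,4\lambda_0]$ into $n^2$ equal intervals. By (4) and (21), $W_\lambda(w)$ changes by at most $1/n$ between adjacent grid points. Suppose that $U=\pi^n(W_0\le0)\le\alpha\le1/4$. Then either $\pi^n(W_{4\lambda_0}>0)\ge1/4$, or $\pi^n(W_0>0\ge W_{4\lambda_0})\ge1/2$. In the second case, some positive grid point satisfies

$$\pi^n(-1/n\le W_\lambda\le0)\ge1/(2n^2).$$

The Cauchy–Schwarz inequality gives $\int_Ee^{\rho_\lambda}d\pi^n\ge\pi^n(E)^2/Y_\lambda$ for every measurable $E$. By (24), the event $\{U\le\alpha\}$ is therefore covered by

$$\mathcal A_*=\{e^{-S_{4\lambda_0}}\le CY_{4\lambda_0}\}\qquad\text{and}\qquad\mathcal A_\lambda=\{e^{-S_\lambda}\le8n^4\alpha e^{-J_\lambda}Y_\lambda\},$$

where $\lambda$ runs through the positive grid points.

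First take $\lambda=4\lambda_0$. By (23) and Markov's inequality applied to $e^{S_\lambda/2}$, we have $\mathbb P(S_\lambda\ge-\ell)\le e^{-7\ell/2+o(\ell)}$. By Lemma 4,

$$\mathbb P(\mathcal A_*\cap\{S_\lambda<-\ell\})\le C\,\mathbb E_\lambda[Y_\lambda;\,CY_\lambda>e^\ell]\le e^{-3\ell+o(\ell)}.$$

Hence $\mathbb P(\mathcal A_*)\le e^{-2\ell}$.

For the other events, a change of measure and Lemma 4 give

$$\mathbb P(\mathcal A_\lambda\cap B)\le8n^4\alpha\,e^{-J_\lambda+o(1+t)}\,\mathbb P_\lambda(B)^{1/2}.\tag{26}$$

Let $B_\lambda=\{|S_\lambda-m_\lambda|>r\}\cup\{Y_\lambda>e^b\}$. Bernstein's inequality and Lemma 4 show that $\mathbb P_\lambda(B_\lambda)\le e^{-cb}$. By (26), the events $\mathcal A_\lambda\cap B_\lambda$ have total probability at most $\alpha e^{-cb}$.

On $\mathcal A_\lambda\setminus B_\lambda$ we have $S_\lambda\ge\ell-2b\ge\ell-r$. If $m_\lambda<\ell-2r$, this event is empty. If $m_\lambda>\ell+2r$, it is contained in $\{S_\lambda>\ell+r\}$, which has probability at most $\alpha e^{-r}$ because $\mathbb Ee^{S_\lambda}=1$. The remaining grid points lie in $\Lambda$. For them, (23) gives $\lambda\sim\lambda_0$ and $J_\lambda=t+o(1+t)$. Summing (26) over these points proves (25).

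*Step 4: the range $t>\log^2n$.* Take $b=\sqrt{t\ell}$ and let $B$ be the whole space in (25). Since $\log n=o(t)$, this gives the upper bound in (16).

For the lower bound, fix $\zeta>0$ and choose $\lambda$ with $m_\lambda=\ell+(1+2\zeta)t$. Then $\lambda\sim\lambda_0$. By the Berry–Esseen theorem, the distribution function of the standardised $S_\lambda$ under $\mathbb P_\lambda$ differs from the normal one by at most

$$C\|g\|_\infty/x=o(1/x).\tag{27}$$

Together with Lemma 4, this shows that the event

$$\{0\le S_\lambda-m_\lambda\le1,\ Y_\lambda\le e^{\zeta t}\}$$

has $\mathbb P_\lambda$-probability at least $c/x$. On this event (24) gives $U\le e^{J_\lambda-S_\lambda}Y_\lambda\le\alpha$. Therefore

$$\mathbb P(U\le\alpha)\ge cn^{-1/2}\alpha\,e^{-(1+2\zeta)t}.$$

As $\zeta$ is arbitrary, (16) follows.

*Step 5: the range $t\le\log^2n$.* Choose $\lambda$ with $m_\lambda=\ell$. Then $\lambda\sim\lambda_0$ and $x\ge\log^5n$. Theorem 1 applies to $P_\lambda$ and $h=e^{-g}\psi$. Indeed, $\|v\|^2\le C(1+t)\le D$, and comparison with $\psi_n$ shows that the minimiser $f$ in (9) satisfies $P_\lambda(h-f)^2+\|f\|^2/n\to0$. Put

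$$T=S_\lambda-\ell,\qquad Z=\sqrt n\,L_nf .$$

Then $(z-Z)^2\le\|f\|^2\|v\|^2/n=o(1+t)$.

Let $\mathcal G$ be the event on which (10) holds, $|Z|\le\log^2n$, and

$$\int_{nK>C_2D}e^{|\rho_\lambda|}\,d\pi^n\le e^{-D}.$$

For large $C_2$, the last integral has $\mathbb P_\lambda$-expectation at most $e^{-2D}$, by Lemma 1(ii), Lemma 4 and the Cauchy–Schwarz inequality. Using Bernstein's inequality for $Z$, we get $\mathbb P_\lambda(\mathcal G^c)\le e^{-c\log^4n}$.

We next show that $\mathcal G^c$ is negligible under $\mathbb P$ on $\{U\le\alpha\}$. Use (25) with $b=\log^3n$. The function $F$ in (17) is convex with $F(0)=0$, and (18) gives

$$F(\lambda')=m_{\lambda'}+\tfrac12\|g_{\lambda'}\|^2 .$$

For $\lambda'\in\Lambda$ we have $\lambda'\sim\lambda_0$ and $F(\lambda')\sim\ell$. Convexity therefore yields

$$c\,|\lambda-\lambda'|\,\ell/\lambda_0\le|F(\lambda)-F(\lambda')|\le3r,$$

so that $n|\lambda-\lambda'|^2\le Cb$. By (21), $\mathbb E_\lambda(d\mathbb P_{\lambda'}/d\mathbb P_\lambda)^2\le e^{Cb}$, and hence $\mathbb P_{\lambda'}(\mathcal G^c)\le e^{Cb}\,\mathbb P_\lambda(\mathcal G^c)^{1/2}$. Thus

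$$\mathbb P(\{U\le\alpha\}\cap\mathcal G^c)\le\alpha e^{-c\log^3n}=o(\alpha e^{-2t}).\tag{28}$$

On $\mathcal G$ we can evaluate (24). Where $nK\le C_2D$, Lemma 4 and (20) give $\rho_\lambda=o(1+t)$. Since $z=O(\log^2n)=o(x)$, it follows from (10) that, for $x'\sim x$,

$$\int_{W_\lambda\le0}e^{x'W_\lambda}d\pi^n=(1+o(1))\,\frac{\varphi(0)}x\,e^{-z^2/(2\tau)}.$$

The additive errors $O(e^{-n^\eta})$ are negligible in comparison. Hence, uniformly on $\mathcal G$,

$$\frac U\alpha=\frac{\varphi(0)}x\exp\Big\{t-T-\frac{z^2}{2\tau}+o(1+t)\Big\}.$$

There are therefore deterministic numbers $A^\pm=t+\log(\varphi(0)/x)+o(1+t)$ such that, on $\mathcal G$,

$$T\ge A^+\ \Longrightarrow\ U\le\alpha\ \Longrightarrow\ T\ge A^--2Z^2.\tag{29}$$

Since $A^\pm=o(x)$, (27) and integration by parts give

$$\mathbb P(T\ge A^\pm)=\alpha\,\mathbb E_\lambda[e^{-T};T\ge A^\pm]\sim\alpha\,e^{-A^\pm}\frac{\varphi(0)}x=\alpha\,e^{-t+o(1+t)}.\tag{30}$$

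Removing $\mathcal G^c$ from $\{T\ge A^+\}$ costs at most $\alpha e^{-A^+}\mathbb P_\lambda(\mathcal G^c)$, which is of smaller order. This proves the lower bound in (16).

By (28)–(30), the upper bound follows once we show that

$$\mathbb E_\lambda\big[e^{A^--T};\ 0<A^--T\le2Z^2,\ |Z|\le\log^2n\big]=o(1/x).\tag{31}$$

Let

$$\xi=Z-T/x=\sqrt n\,(L_n-P_\lambda)(f-g/\lambda).$$

We have $\|f-g/\lambda\|_2\to0$ by (19), and $\|f-g/\lambda\|_\infty\le C\sqrt D$ by (4), (9) and (21). Split the sample into two halves. If $|\xi|>y$, then one half contributes more than $y/2$ in absolute value. Apply Bernstein's inequality to that half, and the Berry–Esseen bound to the contribution of the other half to $T$. For intervals $I$ of length at most one and $0\le y\le\log^2n$, this gives

$$\mathbb P_\lambda(T\in I,\ |\xi|>y)\le\frac Cx\,e^{-M_ny^2},\qquad M_n\to\infty .$$

Fix $\zeta\in(0,1)$. By (27), the part of (31) with $A^--T\le\zeta$ is at most $(C\zeta+o(1))/x$. On the event in (31) we have $T/x=o(1)$. Hence $j\zeta<A^--T\le(j+1)\zeta$ with $j\ge1$ forces $|\xi|>\sqrt{j\zeta}/2$, and only $j\zeta\le2\log^4n$ can occur. These parts contribute at most

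$$\frac Cx\sum_{j\ge1}e^{(j+1)\zeta-M_nj\zeta/4}=o(1/x).$$

Letting $\zeta\downarrow0$ proves (31), and with it the theorem. ∎

**Proof of Corollary 1:** If $\psi\in H^s$ and $\ell_n=o(n)$, then Lemma 2 gives (14), (15) and $t_n\to0$. Theorem 2 then yields (2).

Suppose that $\psi\notin H^s$, so that $\kappa_n\to\infty$. If $\kappa_nn^{-1/3}$ does not tend to zero, the first alternative in Lemma 2(iii) holds along a subsequence. If it does tend to zero, then infinitely many of its terms are at least as large as all later terms, which is the second alternative. In either case (14) holds along a subsequence.

Take $\ell_n=\max\{1,n/\kappa_n^2\}$. Then $\ell_n=o(n)$ and eventually $t_n=1$. Along the subsequence,

$$\ell_n\delta_n=1+\frac n{\kappa_n^2}\,\mu(\psi-\psi_n)^2=1+o(n/D^2),$$

so (15) holds there. By Theorem 2, the ratio in (2) tends to $e^{-1}$ along this subsequence. ∎

**Proof of Corollary 2:** Clearly $\kappa_n^2\le n\delta_n$. Using $\psi_n$ as a competitor in the definition of $\delta_m$ gives $\kappa_n^2\ge m(\delta_m-\delta_n)$. Take $m=\lceil n/M\rceil$, with $M$ so large that $\delta_m\ge2\delta_n$. We obtain $\kappa_n^2\asymp n^{1-\beta/s}$. Hence one of the alternatives in Lemma 2(iii) holds for all large $n$. The assumption on $\ell_n$ is exactly (15), so Theorem 2 applies.

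For a quantile or a value of the distribution function with $d=1$, the function $\psi$ is a nonconstant affine function of $1_{[0,q]}$, where $0<q<1$. Put $\sigma=n^{-1/(2s)}$. Smoothing the jump over a distance $\sigma$ gives a squared $L^2$-error $O(\sigma)$ and a squared $H^s$-norm $O(\sigma^{1-2s})=O(n\sigma)$. Thus $\delta_n\le C\sigma$.

Conversely, let $\Delta_\sigma^k$ be the difference operator with step $\sigma$ and fixed order $k>s$. Then

$$c\sigma\le\|\Delta_\sigma^k\psi\|_2^2\le C\|\psi-\psi_n\|_2^2+C\sigma^{2s}\kappa_n^2\le C\delta_n .$$

So $\delta_n\asymp n^{-1/(2s)}$, that is, $\beta=1/2$. ∎

It remains to prove the lemmas.

**Proof of Lemma 2:** (i) If $\psi\in H^s$, then $\kappa_n^2\le n\delta_n\le\|\psi\|^2$, while $\kappa_n\ge c\|\psi_n\|_2\ge c$. If $\kappa_n$ is bounded along a subsequence, weak compactness shows that $\psi\in H^s$. If $\kappa_n\to\infty$, then $\psi_n/\kappa_n$ is bounded in $H^s$ and tends to zero in $L^2$. It therefore tends to zero weakly in $H^s$.

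(ii) Let $M=\|\psi_n\|_\infty$. We may assume that $M\ge4\|\psi\|_\infty$. Choose a smooth odd function $\chi$ with $\chi=0$ on $[0,1/2]$, $0\le\chi(y)\le y$ on $[0,1]$ and $\chi(1)=1$. Put $f=M\chi(\psi_n/M)$. Then $\|f\|_\infty=M$ and $(\psi_n-\psi)f\ge f^2/2$, and (5) gives $\|f\|\le C\kappa_n$. By (13), $n\mu f^2\le C\kappa_n^2$. Hence $M\le C\varepsilon\kappa_n$ by (4).

(iii) By (ii),

$$D\|\psi-\psi_n\|_\infty\le CD+CD\varepsilon\kappa_n,$$

which is $o(\kappa_n)$ under the first alternative. For the second, put $u=\psi_{2m}-\psi_m$. Equation (13) at $m$ and $2m$ gives

$$m\mu u^2+\|u\|^2=\tfrac12\langle\psi_{2m},u\rangle .$$

Hence $|u|_m\le C\kappa_{2m}$ and $\|u\|_\infty\le C\varepsilon_m\kappa_{2m}$. Summing over $m=2^jn$, we find

$$\|\psi-\psi_n\|_\infty\le C\varepsilon_n\kappa_n\sum_{j\ge0}2^{j(1/3-(1-\theta)/2)}\le C\varepsilon_n\kappa_n .$$

Since $D\varepsilon\to0$, this implies (14). ∎

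**Proof of Lemma 3:** For $\lambda=0$ the maximiser is $g=0$. For $\lambda>0$ put $M=\lambda\|\psi_n\|_\infty$. By Lemma 2(ii),

$$M\le C(\lambda_0+\varepsilon\sqrt t)\to0 .$$

Let $g^0=\log(1+\lambda\psi_n)$. Applying (5) to $\lambda\psi_n/M$, with $\chi(y)=M^{-2}(\log(1+My)-My)$, gives

$$\gamma:=\|g^0-\lambda\psi_n\|\le CM\lambda\kappa=o(\lambda\kappa)=o(1/\varepsilon).$$

Let $\mathcal F$ be the strictly concave functional maximised in (17). By (13), its derivative at $g^0$ is $\langle\lambda\psi_n-g^0,\cdot\rangle$. Using (4), we obtain

$$\mathcal F(g^0+u)-\mathcal F(g^0)\le\gamma|u|_n-c|u|_n^2\qquad\text{for }|u|_n\le1/\varepsilon .$$

The maximum over this ball is thus attained at an interior point $g$, which is the global maximiser. It satisfies

$$|g-g^0|_n\le C\gamma=o(\lambda\kappa).\tag{32}$$

The Euler–Lagrange equation is

$$\langle g,f\rangle=n\mu[(1+\lambda\psi-e^g)f].$$

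This is (18), and the choice $f=1$ gives $\mu e^g=1$ and $P_\lambda a=0$.

The estimates (19) follow from (4), (32) and $\delta_n\to0$. They imply $\|a\|_\infty=o(1)$. Further,

$$e^ga=\lambda(\psi-\psi_n)+e^{g^0}-e^g .$$

By (14), (32) and $D\varepsilon\to0$, this gives $D\|a\|_\infty=o(\lambda\kappa)$. It also gives $n\|a\|_2^2\le Cn\lambda^2\delta_n$, which is $o(\varepsilon^{-2})$ by (15). This proves (20).

Finally, put $u=g_\lambda-g_{\lambda'}$. Subtracting the two Euler–Lagrange equations and testing with $u$ yields

$$c|u|_n^2\le n(\lambda-\lambda')\mu[\psi u]\le C\sqrt n\,|\lambda-\lambda'|\,|u|_n,$$

which is (21). ∎

**Proof of Lemma 4:** By (8) and Pinsker's inequality,

$$|\rho_\lambda|\le\|a\|_\infty nK+n(\nu_wa)^2\le2\|a\|_\infty nK .$$

The first moment inequality in the lemma is Jensen's.

Since $R\le D+C(1+t)$, we have $R=o(\varepsilon^{-2})$, and (20) gives $\|a\|_\infty R=o(1+t)$. Let $r_*$ be a sufficiently small multiple of $\varepsilon^{-2}$, and let $E=\{nK\le C(R+r_*)\}$, with $C$ as in Lemma 1(ii). Integrating the tail bound of that lemma over $0\le r\le r_*$ gives

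$$\int_Ee^{k|\rho_\lambda|}\,d\mathbb Q_\lambda\le e^{o(1+t)},\qquad\mathbb Q_\lambda(E^c)\le2e^{-r_*}.$$

By the Cauchy–Schwarz inequality, it remains to show that $\int e^{2k|\rho_\lambda|}d\mathbb Q_\lambda\le e^{o(\varepsilon^{-2})}$.

By (18),

$$|\rho_\lambda|\le|\langle g,w\rangle|+\|g\|\,\|v\|+2n|\nu_wa| .$$

The middle term is $O(1+t)$. For fixed real $p$, Lemma 1(i) gives

$$\int e^{p\langle g,w\rangle}d\mathbb Q_\lambda\le e^{CR+p^2\|g\|^2/2}.$$

For the last term, put $\Pi=\prod_{i\le n}(1-2pa(X_i))$, which is positive for large $n$. Then

$$\Big(\int e^{pn\nu_wa}\,d\mathbb Q_\lambda\Big)^2\le\int e^{2pn\nu_wa}\,\Pi\,d\mathbb Q_\lambda\cdot\mathbb E_\lambda\Pi^{-1}\le e^{CR}\,e^{Cp^2n\|a\|_2^2}.$$

The first factor is bounded using Lemma 1(i) and $e^y(1-y)\le1$. The second is bounded using $P_\lambda a=0$. All these exponents are $o(\varepsilon^{-2})$, so Hölder's inequality completes the proof. ∎
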